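\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cP}{\mathcal{P}_2}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\uG}{\underline{\mathcal{G}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bz}{\mathbf{z}}
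\newcommand{\jz}{\langle z\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Master Equations for Mean Field Game of Controls:\\ Strong Interactions and Weak--Strong Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the master equation for mean field games of controls with additive idiosyncratic and common noises, either of which may vanish. The costs have quadratic growth and Lipschitz gradients, and the Lagrangian is uniformly convex in the control. We prove that a unique global weak solution exists, with no smallness condition on the interaction through the controls, in two cases. The first is that of Lasry--Lions monotone data which are convex or, if idiosyncratic noise is present, convex up to a Lipschitz perturbation. The second is that of displacement $\lambda$-monotone data which are strongly monotone in the control; an example shows that this last condition cannot be dropped.

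We then formulate monotone solutions on the Wasserstein space, with both noises. Assuming that the fixed-point map of the game is Lipschitz, but no monotonicity of the data, we show that in the Lipschitz class they coincide with weak solutions and Lipschitz solutions. Moreover, a weak solution, when it exists, is the only monotone solution even among functions whose gradient is merely continuous with linear growth. These results extend those of Li, Liu, Mou and Wu, who required a small interaction, convexity in the Lasry--Lions case and, for monotone solutions, monotone data without idiosyncratic noise.
\end{abstract}

\noindent\textbf{MSC codes.} 35Q89, 49N80, 49L25, 60H30, 91A16.

\section{Introduction}
\subsection{Background}
Mean field games (MFG), which go back to Lasry--Lions \cite{LL} and Huang--Malham\'e--Caines \cite{HMC}, describe equilibria in large populations of small agents. In a mean field game of controls (MFGC), the cost of an agent depends on the joint distribution of the states and actions of the others. Price impact is a standard example \cite{CL}. The master equation of such a game is
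\begin{equation}\label{ME}
\begin{gathered}
\partial_tV+\frac{\widehat\sigma^2}{2}\Delta_xV+H(x,\partial_xV,\rho)+\mathcal MV=0,\qquad V(T,x,\mu)=G(x,\mu),\\
\mathcal MV:=\int\Big[\frac{\widehat\sigma^2}{2}\dv_y\partial_\mu V(y)+\sigma_0^2\dv_x\partial_\mu V(y)+\partial_\mu V(y)\cdot\partial_pH\big(y,\partial_xV(t,y,\mu),\rho\big)\Big]\mu(\mathrm dy)\\
+\frac{\sigma_0^2}{2}\iint\tr\partial_{\mu\mu}V(y,y')\,\mu(\mathrm dy)\mu(\mathrm dy'),\qquad
\rho=\big(id,\partial_pH(\cdot,\partial_xV(t,\cdot,\mu),\rho)\big)\#\mu .
\end{gathered}
\end{equation}
The constants $\sigma,\sigma_0\ge0$ are the idiosyncratic and common volatilities, $\widehat\sigma^2=\sigma^2+\sigma_0^2$, and $H$ is the Hamiltonian of a running cost $L(x,a,\rho)$.

Without interaction through the controls, global classical solutions are known under Lasry--Lions monotonicity \cite{CDLL,CD} and under displacement monotonicity \cite{GMMZ}. For MFGC, Mou--Zhang \cite{MZ22} showed that these conditions propagate. Liu--Liu--Mou--Sun \cite{LLMS} obtained classical solutions, assuming regularity of the fixed point $\rho$. Jackson--M\'esz\'aros \cite{JM} obtained classical solutions under assumptions on $(G,L)$ alone, with no smallness of the interaction. They take $\sigma>0$ and data of class $C^5$, and in the Lasry--Lions case they require $|\partial_xG|\le C$ and $|\partial_xH|\le C(1+|p|)$.

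\subsection{Motivations}
Data that are only Lipschitz in the measure call for a non-smooth notion of solution. For MFG there are the weak solutions of Mou--Zhang \cite{MZ24}, the Lipschitz solutions of Bertucci--Lasry--Lions \cite{BLL}, and the monotone solutions of Bertucci \cite{B21,B23}. The last notion is designed for merely continuous functions, although with Brownian common noise \cite{B23} asks for first-order regularity in the measure. Cardaliaguet--Souganidis \cite{CS} treated common noise with $\sigma=0$. Meynard \cite{Mey} developed the displacement monotone version, including uniqueness with idiosyncratic noise and consistency with Lipschitz solutions. In these works, uniqueness of monotone solutions comes from monotonicity of the data.

The work closest to ours is that of Li--Liu--Mou--Wu \cite{LLMW}. Their Theorem 4.2 gives a unique global weak solution of \eqref{ME} for all $\sigma,\sigma_0\ge0$, for monotone data of quadratic growth with $\W_1$-Lipschitz gradients. Their Section 5 identifies it with the other notions. Three restrictions remain there.
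\begin{enumerate}
\item The interaction is small: the Lipschitz constant $c_1$ of $\partial_aL$ in the law of the control must be less than the convexity constant $c_0$ of $L$.
\item In the Lasry--Lions case, $G$ is convex in $x$ and $L$ is convex in $(x,a)$, even when $\sigma>0$.
\item Monotone solutions are treated only for $\sigma=0$, monotone data and solutions with Lipschitz gradient. An equivalence for Wasserstein-space formulations is expected in \cite[Section 1.3.1]{LLMW} but is left open.
\end{enumerate}
We address all three.

\subsection{Our contributions}
Throughout, $G$ and $L$ have quadratic growth, their gradients are Lipschitz under $\W_q$ for some $q\in[1,2]$, and $L$ is uniformly convex in $a$.

\subsubsection{Non-smooth solutions}
Theorem \ref{main} gives a unique weak solution, for every $T$, in each of the following cases.
\begin{itemize}
\item The data are Lasry--Lions monotone and satisfy Assumption \ref{Aspace}. That assumption holds for convex data. If $\sigma>0$, it also holds for sums of convex and Lipschitz functions, and under the gradient bounds of \cite{JM}.
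\item The data are displacement $\lambda$-monotone and $L$ is strongly monotone in the control, in the sense of \eqref{S}. This condition follows from $c_1<c_0$, but it puts no bound on $c_1$.
\end{itemize}
The theorem contains \cite[Theorem 4.2]{LLMW}. Nonconvex Lasry--Lions monotone costs with unbounded gradients lie outside both \cite{LLMW} and the Lasry--Lions theorem of \cite{JM}, even when they are smooth. Remark \ref{sharp} shows that neither \eqref{S} nor Assumption \ref{Aspace} can be omitted. We do not study classical regularity, nor the semimonotone regime with restricted horizon of \cite{JM}.

Theorem \ref{equiv} concerns monotone solutions, which we define by transferring the two equations of \cite[Section 5.3]{LLMW} to the Wasserstein space and adding the idiosyncratic noise. It holds for all $\sigma,\sigma_0\ge0$. It requires a Lipschitz fixed-point map and \emph{no monotonicity}. It states that weak, Lipschitz and monotone solutions agree in the Lipschitz class. It also gives weak--strong uniqueness: if a weak solution exists, then every monotone solution with continuous gradient of linear growth is equal to it. This confirms the expectation of \cite{LLMW} for our formulation.

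We do not double the variables. Instead, Proposition \ref{comp} shows that a functional which is only locally Lipschitz can be used to test a continuous supersolution, and we test with the weak solution itself. Approximation through empirical measures and moment penalization are known tools for Bellman equations on the Wasserstein space \cite{CGKPR,BCEQTZ}. We combine them with a time average along a flow with frozen drift, on which the generator can be computed exactly.

\subsubsection{Pontryagin system of FBSDE}
As in \cite{MZ24,LLMW}, we extend a local decoupling field by means of a priori Lipschitz bounds. For nonconvex data we first bound its oscillation in $x$ at large scales. Girsanov's theorem, which is used for spatial estimates in \cite{GMMZ,MZ24}, then turns this bound into a Lipschitz bound. Under displacement monotonicity, \cite{GMMZ,LLMW} pass from $\W_2$ to $\W_1$ through representation formulas for derivatives in the measure. We obtain the $\W_q$ bound directly, by letting one population respond to the equilibrium of the other.

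\subsubsection{Fixed-point condition}
The equation for $\rho$ in \eqref{ME} is solved in \cite{LLMW} under $c_1<c_0$ and a coercivity condition, and in \cite{JM} for smooth monotone data. Proposition \ref{fixed} shows that Lasry--Lions monotonicity of $L$, or \eqref{S}, is enough to obtain a $\W_q$-Lipschitz solution map.

\subsection*{Organization}
Section 2 contains the setting, the fixed-point map and the viscosity tools. Section 3 constructs the global decoupling field. Section 4 treats weak solutions and Section 5 treats monotone solutions. A variational lemma is proved in the Appendix.

\section{Preliminaries}
\subsection{The probability spaces and function spaces}
We work on a product space $\Omega_0\times\Omega_1$. The first factor carries a $d$-dimensional Brownian motion $B^0$, with filtration $\mathbb F^0$. The second carries a $d$-dimensional Brownian motion $B$ and an independent atomless $\sigma$-field $\cF_0^1$. Together they generate the filtration $\mathbb F$. We write $\cL$ for the law, $\cL^0$ for the conditional law given $B^0$, and $\|\cdot\|_q$ for the $L^q$ norm. The space $\cP(\R^m)$ carries the topology of $\W_2$, and $M_q(\mu):=\W_q(\mu,\delta_0)$.

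For $t_0\in[0,T)$ let $\Theta:=[t_0,T]\times\R^d\times\cP(\R^d)$. We use four classes of functions on $\Theta$.
\begin{itemize}
\item $\cU$ consists of the continuous $U:\Theta\to\R^d$ with $|U|\le C(1+|x|+M_2(\mu))$.
\item $\cU_{Lip}$ consists of those $U\in\cU$ that are Lipschitz in $(x,\mu)$ under $\W_2$, uniformly in $t$.
\item $\cV$ (respectively $\cV_{Lip}$) consists of the continuous $V:\Theta\to\R$ with $|V|\le C(1+|x|^2+M_2(\mu)^2)$ and $\partial_xV\in\cU$ (respectively $\cU_{Lip}$).
\end{itemize}

\subsection{Main assumptions and the monotonicities}
The first assumption is in force throughout the paper.

\begin{assumption}\label{Areg}
The functions $G:\R^d\times\cP(\R^d)\to\R$ and $L:\R^{2d}\times\cP(\R^{2d})\to\R$ are continuous, and there are $q\in[1,2]$ and $C_0,c_0>0$ such that:

(i) $|G(x,\mu)|\le C_0(1+|x|^2+M_2(\mu)^2)$ and $|L(x,a,\rho)|\le C_0(1+|x|^2+|a|^2+M_2(\rho)^2)$;

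(ii) $\partial_xG,\partial_xL,\partial_aL$ exist and are $C_0$-Lipschitz in all variables, under $\W_q$ for the measure;

(iii) $a\mapsto L(x,a,\rho)-\frac{c_0}2|a|^2$ is convex.
\end{assumption}

If it holds for some $q$, then it holds for $q=2$. Let $H(x,p,\rho):=\inf_a\{p\cdot a+L(x,a,\rho)\}$. The minimizer is $\partial_pH$, and $\partial_xH=\partial_xL(x,\partial_pH,\rho)$. Both are Lipschitz in $(x,p,\rho)$ under $\W_q$. By (iii) and (ii), respectively,
\begin{align}
L(x,a,\rho)+p\cdot a-H(x,p,\rho)&\ge\tfrac{c_0}{2}|a-\partial_pH(x,p,\rho)|^2,\label{gap}\\
H(x,p,\rho)-H(x,p',\rho)-(p-p')\cdot\partial_pH(x,p,\rho)&\ge\tfrac1{2C_0}|p-p'|^2.\label{concave}
\end{align}

When two objects carry the indices $1$ and $2$, the prefix $\Delta$ denotes the first minus the second. We write $\partial_zL=(\partial_xL,\partial_aL)$.

\begin{definition}
The following inequalities are required for all square-integrable $Z^i=(X^i,\alpha^i)$, $i=1,2$, with $\mu^i=\cL(X^i)$ and $\rho^i=\cL(Z^i)$.

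(i) $G$ and $L$ are \emph{Lasry--Lions monotone} if
\[
\int[G(\cdot,\mu^1)-G(\cdot,\mu^2)]\dd(\mu^1-\mu^2)\ge0,\qquad\int[L(\cdot,\rho^1)-L(\cdot,\rho^2)]\dd(\rho^1-\rho^2)\ge0 .
\]

(ii) $G$ and $L$ are \emph{displacement $\lambda$-monotone}, where $\lambda\in\R$, if
\begin{align*}
\E\big[(\partial_xG(X^1,\mu^1)-\partial_xG(X^2,\mu^2))\cdot\Delta X+\lambda|\Delta X|^2\big]&\ge0,\\
\E\big[(\partial_zL(Z^1,\rho^1)-\partial_zL(Z^2,\rho^2))\cdot\Delta Z-2\lambda\Delta X\cdot\Delta\alpha\big]&\ge0 .
\end{align*}

(iii) $L$ is \emph{strongly monotone in the control} if, for some $c>0$,
\begin{equation}\label{S}
\E\big[(\partial_aL(Z^1,\rho^1)-\partial_aL(Z^2,\rho^2))\cdot\Delta\alpha\big]\ge c\|\Delta\alpha\|_2^2\qquad\text{whenever }X^1=X^2 .
\end{equation}
\end{definition}

Lasry--Lions monotonicity says nothing about costs that do not depend on the measure. A condition in the space variable is therefore needed with it.

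\begin{assumption}\label{Aspace}
One of the following holds.

(a) There are $\lambda\in\R$ and $\kappa\ge0$, with $\kappa=0$ if $\sigma=0$, such that for all $\mu$, $\rho$ and $z^i=(x^i,a^i)$,
\begin{align*}
(\partial_xG(x^1,\mu)-\partial_xG(x^2,\mu))\cdot\Delta x+\lambda|\Delta x|^2&\ge-\kappa|\Delta x|,\\
(\partial_zL(z^1,\rho)-\partial_zL(z^2,\rho))\cdot\Delta z-2\lambda\Delta x\cdot\Delta a&\ge-\kappa|\Delta z| .
\end{align*}

(b) $\sigma>0$, and for some $\kappa$ we have $|\partial_xG|\le\kappa$ and $|\partial_xH(x,p,\rho)|\le\kappa(1+|p|)$.
\end{assumption}

Convex data satisfy (a) with $\lambda=\kappa=0$. Adding a function with bounded gradient changes only $\kappa$.

\begin{assumption}\label{Amon}
One of the following holds.

(LL) $G$ and $L$ are Lasry--Lions monotone and satisfy Assumption \ref{Aspace}.

(D) $G$ and $L$ are displacement $\lambda$-monotone for some $\lambda$, and $L$ satisfies \eqref{S}.
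\end{assumption}

\subsection{The fixed-point map}
\begin{assumption}\label{Afix}
For each $\nu=\cL(X,P)\in\cP(\R^{2d})$, the equation $\rho=\cL(X,\partial_pH(X,P,\rho))$ has a unique solution $\Phi(\nu)\in\cP(\R^{2d})$, and $\Phi$ is $\W_2$-Lipschitz.
\end{assumption}

This is a hypothesis only in the results that use no monotonicity, since it follows from Assumption \ref{Amon}.

\begin{proposition}\label{fixed}
If $L$ is Lasry--Lions monotone or satisfies \eqref{S}, then Assumption \ref{Afix} holds, and $\Phi$ is also $\W_q$-Lipschitz.
\end{proposition}
\begin{proof}
Put $A(X,\alpha):=\partial_aL(X,\alpha,\cL(X,\alpha))$. The fixed points are exactly the laws $\cL(X,\alpha)$ with $A(X,\alpha)=-P$. We claim that if $A(X^i,\alpha^i)=-P^i$ for $i=1,2$, then
\begin{equation}\label{apriori}
\|\Delta\alpha\|_q\le C\delta,\qquad\delta:=\|\Delta X\|_q+\|\Delta P\|_q .
\end{equation}
Let $\rho^i=\cL(X^i,\alpha^i)$ and $\hat\alpha:=\partial_pH(X^1,P^1,\rho^2)$. Since $\|\hat\alpha-\alpha^2\|_q\le C\delta$, it suffices to show that $\|\alpha^1-\hat\alpha\|_2\le C\delta$.

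Assume \eqref{S}. We have $\partial_aL(X^1,\hat\alpha,\rho^2)=-P^1$ and $\W_q(\cL(X^1,\hat\alpha),\rho^2)\le C\delta$. Hence $|A(X^1,\hat\alpha)-A(X^1,\alpha^1)|\le C\delta$ almost surely, and \eqref{S} gives the bound.

Assume Lasry--Lions monotonicity. Let $F:=H(\cdot,\cdot,\rho^1)-H(\cdot,\cdot,\rho^2)$ and $l:=L(\cdot,\cdot,\rho^1)-L(\cdot,\cdot,\rho^2)$. By \eqref{gap},
\[
F(X^1,P^1)\ge l(X^1,\alpha^1)+\tfrac{c_0}2|\alpha^1-\hat\alpha|^2,\qquad F(X^2,P^2)\le l(X^2,\alpha^2).
\]
Subtract and take expectations. The terms in $l$ give a nonnegative contribution, and $F$ is $C\W_q(\rho^1,\rho^2)$-Lipschitz. Thus
\[
\|\alpha^1-\hat\alpha\|_2^2\le C\delta\,\W_q(\rho^1,\rho^2)\le C\delta(\delta+\|\alpha^1-\hat\alpha\|_2).
\]
This proves \eqref{apriori}, which therefore also holds with $q=2$. Uniqueness and both Lipschitz bounds follow.

For existence, fix $X$ and let $A_s:L^2\to L^2$ be the map $A(X,\cdot)$ associated with $sL+(1-s)L(\cdot,\cdot,\delta_0)$, $s\in[0,1]$. These Lagrangians satisfy our hypotheses uniformly in $s$, so $\|\alpha-\alpha'\|_2\le C\|A_s\alpha-A_s\alpha'\|_2$. The map $A_0$ is onto. If $A_s$ is onto, the equation $A_{s'}\alpha=-P$ can be written as
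\[
\alpha=A_s^{-1}\big(-P-(s'-s)(A_1-A_0)\alpha\big).
\]
The right side is a contraction when $|s'-s|$ is below a constant independent of $s$. Hence $A_1$ is onto.
\end{proof}

\subsection{The master equation and its characteristics}
Let Assumption \ref{Afix} hold. For $U\in\cU$ set $\rho^U(t,\mu):=\Phi((id,U(t,\cdot,\mu))\#\mu)$ and
\[
(H^U,b^U,f^U)(t,x,\mu):=(H,\partial_pH,\partial_xH)\big(x,U(t,x,\mu),\rho^U(t,\mu)\big).
\]
We also put $\ell^U:=H^U-U\cdot b^U=L(x,b^U,\rho^U)$. These functions are continuous. The functions $b^U,f^U$ have linear growth and $H^U,\ell^U$ have quadratic growth.

If $U\in\cU_{Lip}$, then $b^U$ and $f^U$ are Lipschitz in $(x,\mu)$. Given $(t,\mu)$ and an $\cF_0^1$-measurable $\xi$ with law $\mu$, the equation
\begin{equation}\label{SDE}
\mathrm dX_s=b^U(s,X_s,\mu_s)\dd s+\sigma\dd B_s+\sigma_0\dd B^0_s,
\end{equation}
with $X_t=\xi$ and $\mu_s=\cL^0(X_s)$, has a unique solution $X^\xi$. We call $(\mu_s)$, together with $\rho_s:=\rho^U(s,\mu_s)$, the \emph{environment} issued from $(t,\mu)$. A \emph{characteristic} in this environment is any solution of \eqref{SDE}, with $(\mu_s)$ now given, started at some time $s\ge t$ from a square-integrable $\cF_s$-measurable point. The one started from $(t,x)$ is denoted by $X^x$.

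\begin{definition}[\cite{BLL,LLMW}]
A function $U\in\cU_{Lip}$ is a \emph{Lipschitz solution} if, on $\Theta$,
\begin{equation}\label{Lip}
U(t,x,\mu)=\E\Big[\partial_xG(X_T^x,\mu_T)+\int_t^Tf^U(s,X^x_s,\mu_s)\dd s\Big].
\end{equation}
\end{definition}

We do not require $U$ to be curl-free, since this follows from Lemma \ref{value}. For $U\in\cU_{Lip}$ we also define
\begin{equation}\label{VU}
V^U(t,x,\mu):=\E\Big[G(X_T^x,\mu_T)+\int_t^T\ell^U(s,X^x_s,\mu_s)\dd s\Big].
\end{equation}
By the Markov property of $(X_s,\mu_s)$, the process $V^U(s,X_s,\mu_s)+\int^s\ell^U$ is a martingale along every characteristic. In the same way, if $U$ is a Lipschitz solution, then $Y_s:=U(s,X_s,\mu_s)$ and $\alpha_s:=b^U(s,X_s,\mu_s)$ solve the Pontryagin forward-backward system (FBSDE)
\begin{equation}\label{FBSDE}
\begin{gathered}
\mathrm dX_s=\alpha_s\dd s+\sigma\dd B_s+\sigma_0\dd B_s^0,\qquad \mathrm dY_s=-\partial_xL(X_s,\alpha_s,\rho_s)\dd s+\mathrm dN_s,\\
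Y_s=-\partial_aL(X_s,\alpha_s,\rho_s),\qquad Y_T=\partial_xG(X_T,\mu_T),
\end{gathered}
\end{equation}
where $N$ is a square-integrable martingale. For $X=X^\xi$ we have in addition $\rho_s=\cL^0(X_s,\alpha_s)$. Thus a Lipschitz solution is a Lipschitz decoupling field.

\subsection{Supersolutions on the Wasserstein space}\label{visc}
Fix constant matrices $\Sigma,\Sigma_0$ with $m$ rows. Fix a closed set $\cK\subset\cP(\R^m)$ in which the measures with finite fourth moment are dense. Let $\beta(t,z,\gamma)\in\R^m$ and $h(t,\gamma)\in\R$ be continuous functions of $t\in[t_0,t_1]$, $z\in\R^m$ and $\gamma\in\cK$, with $|\beta|\le C_\beta(1+|z|+M_2(\gamma))$.

A \emph{test function} is a polynomial $\varphi(t,\gamma)=\int k(t,\bz)\,\gamma^{\otimes n}(\mathrm d\bz)$, where $n\ge1$, $k\in C^{1,2}$ and
\[
|k|+|\partial_tk|+|\nabla k|^2+|\nabla^2k|\le C(1+|\bz|^2).
\]
For a vector field $v\in L^2(\gamma)$ put
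\[
\cG_v\varphi(t,\gamma):=\int\Big[\partial_tk+\sum_iv(z_i)\cdot\nabla_ik+\frac12\sum_i\tr(\Sigma\Sigma^\top\nabla^2_{ii}k)+\frac12\sum_{i,j}\tr(\Sigma_0\Sigma_0^\top\nabla_{ij}^2k)\Big]\gamma^{\otimes n}(\mathrm d\bz).
\]
We write $\cG_\beta$ when $v=\beta(t,\cdot,\gamma)$. This is the space-time generator of the flow $\gamma_s=\cL^0(Z_s)$, where
\begin{equation}\label{Z}
\mathrm dZ_s=\beta(s,Z_s,\gamma_s)\dd s+\Sigma\dd\bar B_s+\Sigma_0\dd B^0_s
\end{equation}
and $\bar B$ is a Brownian motion independent of $B^0$. Indeed, It\^o's formula for $k$ along $n$ conditionally independent copies of $Z$ shows that $\varphi(s,\gamma_s)-\int^s\cG_\beta\varphi$ is an $\mathbb F^0$-martingale.

\begin{definition}
A continuous $w:[t_0,t_1]\times\cK\to\R$ is a \emph{supersolution} of $\cG_\beta w+h=0$ if $\cG_\beta\varphi+h\le0$ at every point of $(t_0,t_1)\times\cK$ where $w-\varphi$ has a local minimum, for every test function $\varphi$.
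\end{definition}

\begin{lemma}\label{mart}
Let $w$ be continuous. Suppose that from every $(t,\gamma)$ there starts a flow \eqref{Z} which stays in $\cK$ and along which $w(s,\gamma_s)+\int_t^sh$ is an $\mathbb F^0$-martingale. Then $w$ is a supersolution.
\end{lemma}
\begin{proof}
Suppose that $w-\varphi$ has a local minimum at $(t,\gamma)$ and that $\cG_\beta\varphi+h>0$ there. Choose a small closed ball around this point on which both minimality and positivity hold. The flow has continuous paths, so its exit time $\tau$ from the ball satisfies $\tau>t$ almost surely. Optional stopping gives
\[
0\le\E[(w-\varphi)(\tau,\gamma_\tau)]-(w-\varphi)(t,\gamma)=-\E\int_t^\tau(\cG_\beta\varphi+h)\dd s<0,
\]
a contradiction.
\end{proof}

The next lemma, proved in the Appendix, produces minimum points.

\begin{lemma}\label{VP}
Let $I$ be a compact interval and let $F:I\times\cK\to\R$ be continuous and bounded below. For each $\eps>0$ there is a smooth $\chi\ge0$ on $\R^m$, vanishing near $0$ and with $|\nabla^2\chi|\le\eps$, such that $F(t,\gamma)+\int\chi\dd\gamma$ attains its minimum, and this minimum is at most $\inf F+\eps$.
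\end{lemma}

We call a continuous $\psi:[t_0,t_1]\times\cP(\R^m)\to\R$ \emph{admissible} if
\begin{equation}\label{adm}
|\psi(t,\gamma)-\psi(t,\gamma')|\le C_\psi\big(1+M_2(\gamma)+M_2(\gamma')\big)\W_2(\gamma,\gamma').
\end{equation}
For $e\in C_b^\infty(\R^m;\R^m)$, let $\gamma^e_\tau$ be the conditional law, after time $\tau$, of \eqref{Z} with drift $e(z)$ and initial law $\gamma$. Define
\[
\uG_e\psi(t^*,\gamma^*):=\liminf_{\substack{t\to t^*,\ \cK\ni\gamma\to\gamma^*\\ \tau\downarrow0}}\frac{\E[\psi(t+\tau,\gamma_\tau^e)]-\psi(t,\gamma)}{\tau}.
\]
Finally let $\jz:=(1+|z|^2)^{1/2}$ and $\Lambda(\gamma):=\int\jz^4\dd\gamma\in[1,\infty]$.

\begin{proposition}\label{comp}
Let $w$ be a supersolution with $|w|\le C(1+M_2(\gamma)^2)$, and let $\psi$ be admissible. Suppose that $w\ge\psi$ holds on $\{t_1\}\times\cK$ but fails somewhere in $[t_0,t_1]\times\cK$. Then for every $K\ge0$ there are $\eps>0$ and $(t^*,\gamma^*)\in(t_0,t_1)\times\cK$, with $\Lambda(\gamma^*)<\infty$, such that:

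(i) $\gamma^*$ minimizes $(w-\psi)(t^*,\cdot)+\eps\Lambda$ over $\cK$;

(ii) whenever $e_j\in C_b^\infty$ converge to $\beta(t^*,\cdot,\gamma^*)$ in $L^2(\gamma^*)$,
\[
\limsup_j\uG_{e_j}\psi(t^*,\gamma^*)+h(t^*,\gamma^*)+K\eps\Lambda(\gamma^*)<0 .
\]
\end{proposition}
\begin{proof}
\textbf{Step 1: truncation of $\Lambda$.} Let $\varpi_n:=n\jz^4/(n+\jz^2)$ and $\Lambda_n(\gamma):=\int\varpi_n\dd\gamma$. Each $\Lambda_n$ is a test function, $\Lambda_n\uparrow\Lambda$, and
\[
\varpi_n\ge\tfrac12\jz^2\min(\jz^2,n),\qquad \jz|\nabla\varpi_n|+\jz^2|\nabla^2\varpi_n|\le C\varpi_n .
\]
If $\Lambda_n(\gamma_n)$ is bounded, the first inequality shows that the second moments of $(\gamma_n)$ are uniformly integrable. The sequence is then precompact in $\cP$. If moreover $\gamma_n\to\gamma$, then $\Lambda(\gamma)\le\liminf\Lambda_n(\gamma_n)$.

Both $\jz^2$ and $\varpi_n/\jz^2$ increase with $|z|$. The Cauchy--Schwarz inequality and Chebyshev's correlation inequality therefore give
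\[
M_2(\gamma)^2\Big(\int\frac{\varpi_n}{\jz}\dd\gamma\Big)^2\le\Lambda_n(\gamma)\int\jz^2\dd\gamma\int\frac{\varpi_n}{\jz^2}\dd\gamma\le\Lambda_n(\gamma)^2 .
\]
Hence $\cG_\beta\Lambda_n\le K_0\Lambda_n$, with $K_0$ independent of $n$. For $\eps(t):=\eps_0e^{(K+K_0)(t_1-t)}$, where $\eps_0>0$, we get
\begin{equation}\label{pen}
\cG_\beta(\eps(t)\Lambda_n)\le-K\eps(t)\Lambda_n .
\end{equation}

\textbf{Step 2: choice of the point.} By continuity and density, $w<\psi$ at some $(\hat t,\hat\gamma)$ with $\hat t\in(t_0,t_1)$ and $\Lambda(\hat\gamma)<\infty$. Fix $\eps_0$ so small that $F:=w-\psi+\eps(t)\Lambda$ is negative there. The function $F$ is bounded below and has compact sublevel sets. Choose $\vartheta\in C^1([t_0,t_1])$ with
\[
\vartheta>0,\qquad\vartheta'<0,\qquad\vartheta(\hat t)<-F(\hat t,\hat\gamma),\qquad\vartheta(t_0)>-\inf F.
\]
Then $F+\vartheta$ has a negative minimum, attained at some $(t^*,\gamma^*)$ with $t^*\in(t_0,t_1)$. Property (i) holds with $\eps:=\eps(t^*)$.

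For $\delta\in(0,1]$ set
\[
\Psi:=\psi-\vartheta(t)-\delta|t-t^*|^2-\delta\W_2^2(\gamma,\gamma^*).
\]
It is admissible with a constant $C_\Psi$ independent of $\delta$, and $(t^*,\gamma^*)$ is the only minimizer of $w-\Psi+\eps(t)\Lambda$. We shall prove that, for each $e\in C_b^\infty$,
\begin{equation}\label{goal}
\uG_e\Psi+h+K\eps\Lambda\le12\,C_\Psi\big(1+M_2(\gamma^*)\big)\|\beta-e\|_{L^2(\gamma^*)}\qquad\text{at }(t^*,\gamma^*).
\end{equation}
This implies (ii). Indeed, starting the flow from an optimal coupling of $\gamma$ and $\gamma^*$ gives, for $\tau\le1$,
\[
\E[\W_2^2(\gamma^e_\tau,\gamma^*)]\le\W_2^2(\gamma,\gamma^*)+C_e\tau\big(1+\W_2(\gamma,\gamma^*)\big).
\]
So $\uG_e\Psi\ge\uG_e\psi-\vartheta'(t^*)-C_e\delta$ at $(t^*,\gamma^*)$. Let $\delta\to0$, take $e=e_j$, and recall that $\vartheta'(t^*)<0$.

\textbf{Step 3: test functions approximating $\Psi$.} For $\bz\in(\R^m)^n$ let $\gamma_\bz$ be its empirical measure. Let $k_n(t,\cdot)$ be the convolution of $\bz\mapsto\Psi(t,\gamma_\bz)$ with a smooth probability density supported in the unit ball of $\R^{mn}$. By \eqref{adm},
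\begin{equation}\label{kn}
\sqrt n\,|\nabla k_n|\le3C_\Psi(1+|\bz|/\sqrt n),
\end{equation}
and the higher derivatives of $k_n$ in $\bz$ have linear growth. Put $\Psi_n(t,\gamma):=\int k_n\dd\gamma^{\otimes n}$. Then
\[
|\Psi_n-\Psi|(t,\gamma)\le C\big(1+M_2(\gamma)\big)\big(n^{-1/2}+d_n(\gamma)\big),\qquad d_n(\gamma)^2:=\int\W_2^2(\gamma_\bz,\gamma)\,\gamma^{\otimes n}(\mathrm d\bz).
\]
We have $d_n\le2M_2$, and $d_n(\gamma)\to0$ by the law of large numbers. Each $d_n$ is $2$-Lipschitz under $\W_2$. Consequently $|\Psi_n|\le C(1+M_2^2)$, and $\Psi_n(t_n,\gamma_n)\to\Psi(t,\gamma)$ whenever $(t_n,\gamma_n)\to(t,\gamma)$. We refer to the latter property as continuous convergence.

Fix $t_2\in(t^*,t_1)$. For $t\le t_2$ and small $\tau>0$ define
\[
\Psi_{\tau,n}(t,\gamma):=\frac1\tau\int_0^\tau\E[\Psi_n(t+s,\gamma^e_s)]\dd s,
\]
and define $\Psi_{\tau,\infty}$ in the same way from $\Psi$. The map $\gamma\mapsto\gamma_s^e$ is Lipschitz pathwise, and $M_2(\gamma^e_s)\le M_2(\gamma)+C(1+|B^0_s|)$. By dominated convergence, $\Psi_{\tau,n}\to\Psi_{\tau,\infty}$ as $n\to\infty$ and $\Psi_{\tau,\infty}\to\Psi$ as $\tau\to0$, both continuously. All these functions are bounded by $C(1+M_2^2)$, with one constant $C$.

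Let $P_s$ be the semigroup of $n$ particles solving \eqref{Z} with drift $e$, independent copies of $\bar B$ and the same $B^0$. The particles do not interact, so they are conditionally i.i.d.\ when started from $\gamma^{\otimes n}$. Thus $\Psi_{\tau,n}$ is the polynomial with kernel
\[
k_{\tau,n}(t,\cdot)=\frac1\tau\int_t^{t+\tau}P_{s-t}k_n(s,\cdot)\dd s .
\]
The stochastic flow of the particles has bounded derivatives, so $\Psi_{\tau,n}$ is a test function. The backward Kolmogorov equation gives the exact identity
\begin{equation}\label{exact}
\cG_e\Psi_{\tau,n}(t,\gamma)=\tau^{-1}\big(\E[\Psi_n(t+\tau,\gamma_\tau^e)]-\Psi_n(t,\gamma)\big).
\end{equation}
For $\tau$ small, independently of $n$, the Jacobian of the flow up to time $\tau$ has norm at most $2$, and its mean displacement is at most $\sqrt n$. Hence $k_{\tau,n}$ satisfies \eqref{kn} with $12$ in place of $3$. By the Cauchy--Schwarz inequality,
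\begin{equation}\label{drift}
|\cG_\beta\Psi_{\tau,n}-\cG_e\Psi_{\tau,n}|(t,\gamma)\le\mathcal E(t,\gamma):=12\,C_\Psi\big(1+M_2(\gamma)\big)\|\beta(t,\cdot,\gamma)-e\|_{L^2(\gamma)} .
\end{equation}
The function $\mathcal E$ is continuous.

\textbf{Step 4: passage to the limit.} On $[t_0,t_2]\times\cK$ consider $F_{\tau,n}:=w-\Psi_{\tau,n}+\eps(t)\Lambda_n$. For large $n$ we have $F_{\tau,n}\ge\frac{\eps_0}2\Lambda_n-C$, uniformly in $\tau$ and $n$. Apply Lemma \ref{VP} with parameter $1/n$, and let $(s_n,\gamma_n)$ minimize $F_{\tau,n}+\int\chi_n\dd\gamma$.

Then $F_{\tau,n}(s_n,\gamma_n)\le\inf F_{\tau,n}+1/n$, so $\Lambda_n(\gamma_n)$ is bounded uniformly in $\tau$ and $n$. By Steps 1 and 3, a subsequence of $(s_n,\gamma_n)$ converges to a minimizer $(t_\tau,\gamma_\tau)$ of $w-\Psi_{\tau,\infty}+\eps(t)\Lambda$. Since $\Lambda(\gamma_\tau)$ is bounded, the same reasoning and the uniqueness in Step 2 give $(t_\tau,\gamma_\tau)\to(t^*,\gamma^*)$ as $\tau\to0$.

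For small $\tau$ and large $n$ in the subsequence we thus have $s_n\in(t_0,t_2)$. Use the test function $\Psi_{\tau,n}-\eps(t)\Lambda_n-\int\chi_n\dd\gamma$. By \eqref{pen}, \eqref{exact} and \eqref{drift},
\[
\frac{\E[\Psi_n(s_n+\tau,(\gamma_n)_\tau^e)]-\Psi_n(s_n,\gamma_n)}{\tau}+h(s_n,\gamma_n)+K\eps(s_n)\Lambda_n(\gamma_n)\le\mathcal E(s_n,\gamma_n)+\frac Cn .
\]
Let $n\to\infty$ and then $\tau\to0$. Since $K\ge0$, the lower semicontinuity noted in Step 1 yields \eqref{goal}.
\end{proof}

\section{Well-posedness for FBSDE}
The local theory is standard; see \cite{BLL} and \cite[Volume II]{CD}. We record the form that we need.

\begin{proposition}\label{local}
Let Assumption \ref{Afix} hold. On any interval $[t_0,T]$ there is at most one Lipschitz solution, and there is one if $T-t_0$ is small. If Lipschitz solutions exist on $[t,T]$ for all $t>t_0$, with bounded Lipschitz constants, then there is one on $[(t_0-\tau)^+,T]$ for some $\tau>0$.
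\end{proposition}
\begin{proof}
Let $R\ge1$, and let $g$ be $R$-Lipschitz for the distance $|x-x'|+\W_2(\mu,\mu')$, with $|g(0,\delta_0)|\le R$. Let $\mathcal B$ be the set of $U\in\cU_{Lip}$ on $[t_1-\tau,t_1]$ whose Lipschitz constant and values $|U(t,0,\delta_0)|$ are at most $2R$. It is complete for the norm $\|U\|_*:=\sup|U|/(1+|x|+M_2(\mu))$. Let $\mathcal TU$ be the right side of \eqref{Lip} with $(t_1,g)$ in place of $(T,\partial_xG)$.

For $U\in\mathcal B$, Gronwall's inequality shows that $(x,\mu)\mapsto(X^x_s,\mu_s)$ is $e^{C_R\tau}$-Lipschitz pathwise. Hence $\mathcal TU$ is $e^{C_R\tau}(R+C_R\tau)$-Lipschitz. It is continuous, and $|\mathcal TU(t,0,\delta_0)|\le R+C_R\sqrt\tau$ for $\tau\le1$. Moreover
\[
\|b^U-b^{U'}\|_*+\|f^U-f^{U'}\|_*\le C\|U-U'\|_*,
\]
which gives $\|\mathcal TU-\mathcal TU'\|_*\le C_R\tau\|U-U'\|_*$. So $\mathcal T$ is a contraction of $\mathcal B$ for $\tau\le\tau(R)$.

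By the Markov property, solutions can be restricted and concatenated. This gives uniqueness and local existence. For the last claim it remains to bound $n(t):=|U(t,0,\delta_0)|$. When the Lipschitz constants are bounded, \eqref{SDE} and \eqref{Lip} give $n(t)\le C(1+\int_t^Tn(s)\dd s)$, and Gronwall's inequality applies.
\end{proof}

The following verification result uses no convexity in $x$.

\begin{lemma}\label{value}
Let Assumption \ref{Afix} hold, let $U$ be a Lipschitz solution and let $V:=V^U$.

(i) $V\in\cV_{Lip}$ and $\partial_xV=U$.

(ii) Fix an environment. Let $\mathrm dZ_s=a_s\dd s+\sigma\dd B_s+\sigma_0\dd B^0_s$ on $[s_0,T]$, where $Z_{s_0}$ is square integrable and $\cF_{s_0}$-measurable, and $a$ is progressive and square integrable. Then
\begin{equation}\label{star}
V(s,Z_s,\mu_s)+\int_{s_0}^s\big[H^U(r,Z_r,\mu_r)-U(r,Z_r,\mu_r)\cdot a_r\big]\dd r\quad\text{is a martingale.}
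\end{equation}
\end{lemma}
\begin{proof}
(i) The solutions of \eqref{SDE} depend continuously in $L^2$ on $(t,x,\mu)$. Hence $V$ is continuous, and it has quadratic growth. Let $X^1=X^{x+y}$ and $X^2=X^x$ in the same environment. Then $|\Delta X|+|\Delta\alpha|\le C|y|$. By Taylor's formula and \eqref{FBSDE},
\[
V(t,x+y,\mu)-V(t,x,\mu)=\E\Big[Y^2_T\cdot\Delta X_T+\int_t^T\big(\partial_xL(X^2_s,\alpha^2_s,\rho_s)\cdot\Delta X_s-Y^2_s\cdot\Delta\alpha_s\big)\dd s\Big]+O(|y|^2).
\]
By the product rule, the expectation equals $Y_t^2\cdot y=U(t,x,\mu)\cdot y$.

(ii) We omit the argument $\mu_r$ and the superscript $U$. Take a partition $(r_i)$ of a subinterval, with mesh $\tau$. Let $X^i$ be the characteristic started from $Z_{r_i}$ at time $r_i$, and put
\[
d_i:=\int_{r_i}^{r_{i+1}}|a_r-b(r,Z_r)|\dd r,\qquad\Gamma:=1+\sup_r\big(|Z_r|+M_2(\mu_r)\big)+\int|a_r|\dd r\in L^2 .
\]
On $[r_i,r_{i+1}]$ we have $|Z-X^i|\le Cd_i$, and
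\[
Z_{r_{i+1}}-X^i_{r_{i+1}}=\int_{r_i}^{r_{i+1}}(a_r-b(r,Z_r))\dd r+O(\tau d_i).
\]
Use (i) and the martingale property of $V+\int\ell$ along $X^i$. It follows that
\[
V(r_{i+1},Z_{r_{i+1}})-V(r_i,Z_{r_i})+\int_{r_i}^{r_{i+1}}\big[\ell(r,Z_r)-U(r_{i+1},Z_{r_{i+1}})\cdot(a_r-b(r,Z_r))\big]\dd r
\]
is the sum of a term with zero mean given $\cF_{r_i}$ and an error $O(d_i^2+\Gamma\tau d_i)$. The errors add up to $O(\tau)$ in $L^1$. The process $U(r,Z_r)$ is continuous and bounded by $C\Gamma$. Letting $\tau\to0$ and using $\ell+U\cdot b=H$, we obtain \eqref{star}.
\end{proof}

The next energy estimate is used both in $x$ and in $\mu$. It is a version with defects of the computation in \cite[Theorem 3.6]{LLMW}.

\begin{lemma}\label{energy}
For $i=1,2$, let $(X^i,\alpha^i,Y^i)$ solve \eqref{FBSDE} on $[t,T]$ in environments $(\mu^i,\rho^i)$, and let $Z^i=(X^i,\alpha^i)$. Set
\begin{align*}
m_s&:=\E\big[(\partial_zL(Z^1_s,\rho^1_s)-\partial_zL(Z_s^2,\rho^2_s))\cdot\Delta Z_s-2\lambda\Delta X_s\cdot\Delta\alpha_s\big],\\
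I_s&:=\E\big[\Delta Y_s\cdot\Delta X_s+\lambda|\Delta X_s|^2\big].
\end{align*}
Suppose that, for some $\kappa\ge0$ and $c,C_1>0$,
\begin{equation}\label{defect}
I_T\ge-\kappa\|\Delta X_T\|_2,\qquad m_s\ge-\kappa\|\Delta Z_s\|_2,\qquad m_s\ge c\|\Delta\alpha_s\|_2^2-C_1(\|\Delta X_s\|_2^2+\kappa^2).
\end{equation}
Then $A^2:=\int_t^T\|\Delta\alpha_s\|_2^2\dd s$ satisfies
\[
A^2\le C\big(\|\Delta X_t\|_2\|\Delta Y_t\|_2+\|\Delta X_t\|_2^2+\kappa^2\big),\qquad C=C(c,C_1,\lambda,T).
\]
\end{lemma}
\begin{proof}
The product rule gives $I_t=I_T+\int_t^Tm_r\dd r$. By the first two conditions,
\[
\int_t^sm_r\dd r\le|I_t|+C\kappa(\|\Delta X_t\|_2+A)\qquad\text{for every }s\in[t,T].
\]
Insert the third condition and use $\|\Delta X_r\|_2^2\le2\|\Delta X_t\|_2^2+2T\int_t^r\|\Delta\alpha\|_2^2$. Gronwall's inequality for $s\mapsto\int_t^s\|\Delta\alpha\|_2^2$ then gives $A^2\le C(|I_t|+\|\Delta X_t\|_2^2+\kappa^2+\kappa A)$. Young's inequality absorbs the last term.
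\end{proof}

\begin{proposition}\label{xLip}
Let Assumption \ref{Amon} hold. Every Lipschitz solution $U$ on $[t_0,T]$ is Lipschitz in $x$ with a constant that depends only on $T,\sigma$ and the data.
\end{proposition}
\begin{proof}
Condition (D) implies Assumption \ref{Aspace}(a) with $\kappa=0$, as in \cite{GMMZ,MM}. To see this, take $Z$ with law $\rho$, and replace it by the constants $z^1$ and $z^2$, respectively, on an independent event of probability $\eps$. Divide the monotonicity inequality by $\eps$ and let $\eps\to0$. The same argument applies to $G$. So Assumption \ref{Aspace} holds in all cases. Fix $(t,\mu)$ and its environment.

\textbf{Step 1: large scales.} We claim that
\begin{equation}\label{osc}
|U(t,x^1,\mu)-U(t,x^2,\mu)|\le C(|\Delta x|+\kappa).
\end{equation}
In case (b), \eqref{FBSDE} gives $\E|Y_s|\le\kappa+\kappa\int_s^T(1+\E|Y_r|)\dd r$. Hence $|U|\le C\kappa$.

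In case (a), apply Lemma \ref{energy} to $X^{x^1}$ and $X^{x^2}$. The first two conditions in \eqref{defect} follow from (a), and the third follows from Assumption \ref{Areg}. Thus $A^2\le C(|\Delta x||\Delta Y_t|+|\Delta x|^2+\kappa^2)$. On the other hand, \eqref{FBSDE} gives $|\Delta Y_t|\le C(|\Delta x|+A)$. These two bounds imply \eqref{osc}. If $\sigma=0$, then $\kappa=0$ and the proof is complete.

\textbf{Step 2: small scales.} Let $\sigma>0$. Let $R_s$ be the supremum over $\mu$ of the Lipschitz constants of $U(s,\cdot,\mu)$. It is a bounded measurable function of $s$. Write $b(s,x)$ and $f(s,x)$ for $b^U$ and $f^U$ at $(s,x,\mu_s)$. By Step 1,
\begin{equation}\label{two}
|b(s,x)-b(s,x')|+|f(s,x)-f(s,x')|\le C\min\big\{1+|x-x'|,\ (1+R_s)|x-x'|\big\}.
\end{equation}
For a path $X$ put $\Xi(X):=\partial_xG(X_T,\mu_T)+\int_t^Tf(s,X_s)\dd s$.

Let $X=X^x$, and let $\bar X$ solve the same equation with an independent copy of $B$ and the same $B^0$. The first bound in \eqref{two} and Gronwall's inequality give $\|\sup_s|X_s-\bar X_s|\|_2\le C$. Therefore
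\begin{equation}\label{var}
\big\|\Xi(X)-\E[\Xi(X)|\cF_T^0]\big\|_2\le\|\Xi(X)-\Xi(\bar X)\|_2\le C .
\end{equation}

For $y\in\R^d$ define
\[
\theta_s:=\sigma^{-1}\big(b(s,X_s)-b(s,X_s+y)\big),\qquad M:=\exp\Big(-\int_t^T\theta_s\cdot\mathrm dB_s-\frac12\int_t^T|\theta_s|^2\dd s\Big).
\]
Then $|\theta_s|\le C(1+R_s)|y|$ and $\E[M|\cF^0_T]=1$. By Girsanov's theorem, the law of $(X+y,B^0)$ under the measure with density $M$ is the original law of $(X^{x+y},B^0)$. Hence
\[
U(t,x+y,\mu)-U(t,x,\mu)=\E\big[M(\Xi(X+y)-\Xi(X))\big]+\E\big[(M-1)(\Xi(X)-\E[\Xi(X)|\cF_T^0])\big].
\]
Put $J:=\int_t^T(1+R_s)^2\dd s$. By \eqref{two} and \eqref{var}, the modulus of the right side is at most
\[
C|y|(1+J^{1/2})+C\big(e^{C|y|^2J}-1\big)^{1/2},
\]
uniformly in $(x,\mu)$. Dividing by $|y|$ and letting $y\to0$, we find $R_t^2\le C+C\int_t^TR_s^2\dd s$. Gronwall's inequality concludes the proof.
\end{proof}

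\begin{theorem}\label{muLip}
Let Assumption \ref{Amon} hold. Every Lipschitz solution $U$ on $[t_0,T]$ satisfies
\[
|U(t,x,\mu^1)-U(t,x,\mu^2)|\le C\,\W_q(\mu^1,\mu^2),
\]
where $C$ depends only on $T,\sigma$ and the data.
\end{theorem}
\begin{proof}
Choose $\xi^i$ with law $\mu^i$ and $\|\Delta\xi\|_q=\W_q(\mu^1,\mu^2)=:\delta$. Let $(\mu^i_s,\rho^i_s)$ be the environments issued from $(t,\mu^i)$. Let $X^i=X^{\xi^i}$, with controls $\alpha^i$. Write $u^i,v^i,b^i,f^i$ for $U,V^U,b^U,f^U$ evaluated at $\mu^i_s$. By Proposition \ref{xLip}, the functions $u^i,b^i,f^i$ are $C$-Lipschitz in $x$. Put
\[
\Gamma_s:=\sup_x|u^1(s,x)-u^2(s,x)|,\qquad d_s:=\W_q(\rho_s^1,\rho^2_s),\qquad\mathcal D:=\E\Big[\W_q(\mu^1_T,\mu^2_T)+\int_t^Td_s\dd s\Big].
\]
The function $s\mapsto\E\Gamma_s$ is bounded, because $U\in\cU_{Lip}$.

\textbf{Step 1: reduction to $\mathcal D$.} We have $|b^1-b^2|+|f^1-f^2|\le C(\Gamma_s+d_s)$. The characteristics started from $(s,x)$ in the two environments therefore stay within $C\int_s^T(\Gamma_r+d_r)\dd r$ of each other. The backward equation in \eqref{FBSDE} gives
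\[
\Gamma_s\le C\,\E\Big[\W_q(\mu_T^1,\mu_T^2)+\int_s^T(\Gamma_r+d_r)\dd r\,\Big|\,\cF_s\Big].
\]
Taking expectations and applying Gronwall's inequality, we get
\begin{equation}\label{GD}
\Gamma_t\le C\mathcal D .
\end{equation}

\textbf{Step 2: case (LL).} Let
\[
J^{ij}:=\E\Big[G(X^i_T,\mu_T^j)+\int_t^TL(X_s^i,\alpha^i_s,\rho_s^j)\dd s\Big].
\]
By \eqref{star} and \eqref{gap},
\[
J^{ii}=\E[v^i(t,\xi^i)],\qquad J^{ij}\ge\E[v^j(t,\xi^i)]+\frac{c_0}2\E\int_t^T|\alpha_s^i-b^j(s,X_s^i)|^2\dd s .
\]
Monotonicity, applied conditionally on $B^0$, gives $J^{12}+J^{21}\le J^{11}+J^{22}$. With $\zeta_s:=\alpha^1_s-b^2(s,X_s^1)$ we deduce
\[
\frac{c_0}2\E\int_t^T|\zeta_s|^2\dd s\le\E\big[(v^1-v^2)(t,\xi^1)-(v^1-v^2)(t,\xi^2)\big]\le\Gamma_t\delta .
\]
Since $|\Delta\alpha_s|\le|\zeta_s|+C|\Delta X_s|$, we have $|\Delta X_s|\le C(|\Delta\xi|+\int_t^T|\zeta_r|\dd r)$. Hence $\mathcal D\le C(\delta+(\Gamma_t\delta)^{1/2})$. Together with \eqref{GD}, this gives $\Gamma_t\le C\delta$.

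\textbf{Step 3: case (D).} Let $\hat X$ be the characteristic started from $\xi^2$ in the \emph{first} environment, and let $\hat\alpha$ be its control. Pathwise, $|\hat X-X^1|+|\hat\alpha-\alpha^1|\le C|\Delta\xi|$. Since $\Delta\xi$ is independent of $B^0$, the laws $\hat\mu_s:=\cL^0(\hat X_s)$ and $\hat\rho_s:=\cL^0(\hat X_s,\hat\alpha_s)$ satisfy
\begin{equation}\label{close}
\W_q(\hat\mu_s,\mu_s^1)+\W_q(\hat\rho_s,\rho^1_s)\le C\delta\quad\text{almost surely.}
\end{equation}

We apply Lemma \ref{energy} to $\hat X$ and $X^2$, and now use $\Delta$ for their differences. By \eqref{close}, replacing $(\mu^1,\rho^1)$ by $(\hat\mu,\hat\rho)$ changes $I_T$ by at most $C\delta\|\Delta X_T\|_2$ and $m_s$ by at most $C\delta\|\Delta Z_s\|_2$. After this replacement both quantities are nonnegative, by displacement $\lambda$-monotonicity applied conditionally on $B^0$. By \eqref{S} and the Lipschitz continuity of $\partial_zL$, the modified $m_s$ is also at least
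\[
c\|\Delta\alpha_s\|_2^2-C\|\Delta X_s\|_2\|\Delta Z_s\|_2 .
\]
So \eqref{defect} holds with $\kappa=C\delta$. The two processes start from the same point, and the lemma gives $A\le C\delta$. With \eqref{close} this yields $\mathcal D\le C\delta$, and \eqref{GD} finishes the proof.
\end{proof}

\begin{theorem}\label{global}
Let Assumptions \ref{Areg} and \ref{Amon} hold. There is a unique Lipschitz solution $U$ on $[0,T]$. It is Lipschitz in $(x,\mu)$ under $\W_q$, uniformly in $t$.
\end{theorem}
\begin{proof}
Assumption \ref{Afix} holds by Proposition \ref{fixed}. Since $\W_q\le\W_2$, Proposition \ref{xLip} and Theorem \ref{muLip} bound the Lipschitz constant of a solution on $[t_0,T]$ independently of $t_0$. Proposition \ref{local} then extends the local solution to $[0,T]$.
\end{proof}

\section{Weak solution}
Let Assumption \ref{Afix} hold and let $U\in\cU_{Lip}$. The vectorial MFGC system, decoupled by $U$, is
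\begin{align}
\mathrm d\mu_s&=\Big[\frac{\widehat\sigma^2}2\Delta_x\mu_s-\dv\big(b^U(s,\cdot,\mu_s)\mu_s\big)\Big]\dd s-\sigma_0\nabla\mu_s\cdot\mathrm dB_s^0,\qquad\mu_t=\mu,\label{SPDE}\\
\mathrm du^i&=-\Big[\frac{\widehat\sigma^2}2\Delta_xu^i+\sigma_0\dv r^i+\partial_{x_i}\big(H(x,u(s,x),\rho_s)\big)\Big]\dd s+r^i\cdot\mathrm dB^0_s,\quad1\le i\le d,\label{BSPDE}
\end{align}
with $\rho_s=\rho^U(s,\mu_s)$ and $u(T,\cdot)=\partial_xG(\cdot,\mu_T)$. Both equations are understood in the sense of distributions in $x$. The flow $(\mu_s)$ is weakly continuous and $\mathbb F^0$-adapted, with $\E[\sup_sM_2(\mu_s)^2]<\infty$. The fields $r^i$ are $\mathbb F^0$-progressive and almost surely square integrable on bounded subsets of $[t,T]\times\R^d$.

By the superposition principle \cite[Theorem 1.3]{LSZ}, any such solution of \eqref{SPDE} is the conditional law of a solution of \eqref{SDE} on an extended space. Since $b^U$ is Lipschitz, the environment issued from $(t,\mu)$ is therefore the only solution of \eqref{SPDE}. Definition 4.1 of \cite{LLMW}, in our larger $\W_2$ classes, then reads as follows.

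\begin{definition}
(i) A function $U\in\cU_{Lip}$ is a \emph{vectorial weak solution} if it is curl-free in $x$ and, for every $(t,\mu)$, the field $u(s,x):=U(s,x,\mu_s)$ solves \eqref{BSPDE}, with its terminal condition, for some $r$.

(ii) A function $V\in\cV_{Lip}$ is a \emph{weak solution} of \eqref{ME} if $U:=\partial_xV$ is a vectorial weak solution and $V=V^U$.
\end{definition}

For $\W_1$-Lipschitz data, the next statement is \cite[Proposition 5.3]{LLMW}. Our proof of the ``if'' part avoids classical solutions. The ``only if'' part follows their commutator argument.

\begin{proposition}\label{weakLip}
Under Assumption \ref{Afix}, $U$ is a vectorial weak solution if and only if it is a Lipschitz solution.
\end{proposition}
\begin{proof}
Let $U$ be a Lipschitz solution. It is curl-free by Lemma \ref{value}. Let $\bar v_s(x)$, $\bar u_s(x)$ and $\bar H_s(x)$ be the values of $V^U$, $U$ and $H^U$ at $(s,x+\sigma_0(B^0_s-B_t^0),\mu_s)$. Let $S$ be the semigroup generated by $\frac{\sigma^2}2\Delta_x$. Taking $a=0$ in \eqref{star} gives
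\[
\bar v_s=\E\Big[S_{T-s}\bar v_T+\int_s^TS_{s'-s}\bar H_{s'}\dd s'\,\Big|\,\cF^0_s\Big].
\]
The function $\bar H_s$ is locally Lipschitz, and
\[
|\bar u_s|+|\nabla\bar H_s|\le C\big(1+|x|+|B_s^0-B^0_t|+M_2(\mu_s)\big).
\]
Differentiating in $x_i$, we obtain the same identity for $(\bar u^i,\partial_{x_i}\bar H)$ in the Hilbert space $\mathsf H:=L^2((1+|x|)^{-d-3}\mathrm dx)$, on which $S$ is strongly continuous.

We use \cite[Lemma 2.1]{HP}. It states that, for a square-integrable $\mathsf H$-valued terminal value and source in a Brownian filtration, this conditional expectation is the first component of a mild solution of the linear backward equation. Here it provides a progressive square-integrable $\mathsf H^d$-valued process $\bar r^i$ with
\[
\bar u^i_s=S_{T-s}\bar u^i_T+\int_s^TS_{s'-s}\partial_{x_i}\bar H_{s'}\dd s'-\int_s^TS_{s'-s}\bar r^i_{s'}\cdot\mathrm dB^0_{s'} .
\]
Thus $\mathrm d\bar u^i=-[\frac{\sigma^2}2\Delta_x\bar u^i+\partial_{x_i}\bar H]\dd s+\bar r^i\cdot\mathrm dB^0$ in distributions. We undo the translation with the It\^o--Wentzell formula for distributions \cite{Kr}. The result is \eqref{BSPDE}, with
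\[
r^i(s,x):=\bar r^i_s\big(x-\sigma_0(B_s^0-B_t^0)\big)-\sigma_0\nabla u^i(s,x).
\]

Conversely, let $U$ be a vectorial weak solution, and write $b,f$ for $b^U,f^U$ at $\mu_s$. Let $\zeta_n$ be a mollifier supported in the ball of radius $1/n$, and let $u_n:=u*\zeta_n$. Almost everywhere,
\[
\partial_{x_i}\big(H(x,u,\rho_s)\big)=f^i+b\cdot\partial_{x_i}u=f^i+b\cdot\nabla u^i,
\]
because $u$ is curl-free. Convolve \eqref{BSPDE} with $\zeta_n$ and apply the It\^o--Wentzell formula along $X=X^x$. The terms containing $\Delta_xu_n^i$ and $\dv(r^i*\zeta_n)$ cancel, and the drift of $u_n^i(s,X_s)$ is
\[
-(f^i*\zeta_n)(s,X_s)-\int\big(b(s,y)-b(s,X_s)\big)\cdot\nabla u^i(s,y)\,\zeta_n(X_s-y)\dd y=-f^i(s,X_s)+O(1/n).
\]
The local martingale part is dominated in $L^2$, since $u_n(s,X_s)$ and its drift are. Taking expectations and letting $n\to\infty$ gives \eqref{Lip}.
\end{proof}

\begin{theorem}\label{main}
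Let $T>0$ and $\sigma,\sigma_0\ge0$, and let Assumption \ref{Areg} hold. Assume one of the following:

(LL) $G$ and $L$ are Lasry--Lions monotone and satisfy Assumption \ref{Aspace};

(D) $G$ and $L$ are displacement $\lambda$-monotone and $L$ satisfies \eqref{S}.

\noindent Then the fixed-point map $\Phi$ is well defined and $\W_q$-Lipschitz, and the master equation \eqref{ME} has a unique weak solution $V$ on $[0,T]$. Its gradient $\partial_xV$ is Lipschitz in $(x,\mu)$ under $\W_q$, uniformly in $t$.
\end{theorem}
\begin{proof}
The claim on $\Phi$ is Proposition \ref{fixed}. By Theorem \ref{global} and Proposition \ref{weakLip}, there is exactly one vectorial weak solution $U$, and it has the stated regularity. By Lemma \ref{value}, $V^U$ is a weak solution. Every weak solution has gradient $U$, and so equals $V^U$.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem 4.2]{LLMW} imply ours with $q=1$. In the Lasry--Lions case, their convexity assumption gives Assumption \ref{Aspace}(a) with $\lambda=\kappa=0$. In the displacement case, their Assumption 2.6 gives \eqref{S} with $c=c_0-c_1$. Their Assumptions 2.11 and 2.12 are not needed.

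If, as in \cite{LLMW}, the costs are $\W_1$-continuous with growth measured by $M_1$, then $V$ is $\W_1$-continuous. Indeed, for $q=1$ Gronwall's inequality shows that $(X^x_s,\mu_s,\rho_s)$ depends pathwise continuously on $(t,x,\mu)$ under $\W_1$. It also bounds $|X^x_s|+M_1(\rho_s)$ by $C(1+|x|+M_1(\mu)+\sup|B|+\sup|B^0|)$, so dominated convergence applies in \eqref{VU}. Thus $V$ belongs to the class used there.

For an example with strong interaction, let $d=1$, let $\phi$ be nondecreasing and Lipschitz, and set
\[
L(x,a,\rho)=\tfrac12a^2+a\,\phi\Big(\int a'\rho(\mathrm dx',\mathrm da')\Big),\qquad G(x,\mu)=\tfrac12x^2+K\cos x .
\]
Condition (LL) holds for every such $\phi$, provided that $|K|\le1$ or $\sigma>0$. The theorem of \cite{LLMW} requires $\operatorname{Lip}(\phi)<1$ and $|K|\le1$.
\end{remark}

\begin{remark}\label{sharp}
(i) Condition \eqref{S} cannot be dropped from (D), even if $\Phi$ is assumed to be Lipschitz. Let $d=2$ and let $J$ be the rotation by $\pi/2$. Let $\bar x$ be the mean of $\mu$ and $\bar a$ the mean control under $\rho$. Take
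\[
L=\tfrac12|a|^2-a\cdot(\bar a-J\bar a),\qquad G=-x\cdot J\bar x .
\]
Assumption \ref{Areg} holds with $q=1$. The data are displacement $0$-monotone, since the two expressions in the definition equal $0$ and $\E|\Delta\alpha|^2-|\E\Delta\alpha|^2$. The fixed point is given by $\alpha=-P+(I-J)J\,\E P$, so $\Phi$ is Lipschitz and $\E\alpha=J\,\E P$.

In \eqref{FBSDE} with $X=X^\xi$, the process $Y$ is a martingale with mean $-J\,\E X_T$. Hence $\E\alpha_s=\E X_T$, and
\[
\big(1-(T-t)\big)\E X_T=\E\xi .
\]
This is impossible when $T-t=1$ and $\E\xi\ne0$. So there is no weak solution for $T\ge1$.

(ii) Assumption \ref{Aspace} cannot be dropped from (LL). The data $L=\frac12|a|^2$ and $G=-\frac12|x|^2$ lead to the same impossible identity, for all $\sigma$ and $\sigma_0$.
\end{remark}

\section{Comparison with other non-smooth solutions}
In this section we assume only Assumptions \ref{Areg} and \ref{Afix}. Lipschitz solutions were treated in Proposition \ref{weakLip}, so we turn to monotone solutions.

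\subsection{Monotone solutions on the Wasserstein space}
We use Section \ref{visc} with $m=2d$. The two marginals of $\gamma\in\cP(\R^{2d})$ are denoted by $\mu$ and $\nu$. In both definitions the drift is $\beta=(b^U(t,x,\mu),0)$.

\begin{definition}\label{Ddef}
Let $z=(x,\eta)$, $\cK=\cP(\R^{2d})$, $\Sigma=\sigma(I_d,0)^\top$ and $\Sigma_0=\sigma_0(I_d,0)^\top$. A function $U\in\cU$ with $U(T,\cdot)=\partial_xG$ is a \emph{displacement monotone solution} if
\[
W(t,\gamma):=\int U(t,x,\mu)\cdot\eta\dd\gamma\quad\text{is a supersolution of}\quad\cG_\beta W+\int f^U(t,x,\mu)\cdot\eta\dd\gamma=0 .
\]
\end{definition}

\begin{definition}\label{Ldef}
Let $z=(x,y)$, let $\cK$ be the set of product measures $\mu\otimes\nu$, and let $\Sigma=\sigma I_{2d}$ and $\Sigma_0=\sigma_0(I_d,I_d)^\top$. A function $V\in\cV$, with $V(T,\cdot)=G$ and $U:=\partial_xV$, is a \emph{Lasry--Lions monotone solution} if, for every $\theta\ge0$,
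\[
Q_\theta(t,\gamma):=\int V(t,\cdot,\mu)\dd(\mu-\theta\nu)\quad\text{is a supersolution of}\quad\cG_\beta Q_\theta+h_\theta=0,
\]
where $h_\theta(t,\gamma):=\int\ell^U(t,\cdot,\mu)\dd\mu-\theta\int H^U(t,\cdot,\mu)\dd\nu$.
\end{definition}

\begin{remark}
For $\sigma=0$ and $\theta=1$, these are the equations of \cite[Definitions 5.4 and 5.5]{LLMW}, written for laws instead of random variables, with $\eta=\xi_1-\xi_2$. The term $\frac\lambda2\int|\eta|^2\dd\gamma$ used there is a test function annihilated by $\cG_\beta$, so $\lambda$ plays no role here. We require no Lipschitz continuity, no curl-free condition and no uniform modulus at time $T$.

The condition for $\theta=1$ does not see the addition to $V$ of a function of $(t,\mu)$. Allowing comparison measures of other masses in order to remove this freedom is an idea of \cite[Remark 3.1]{B23}. The definition in \cite{B23} without common noise uses affine test functions. Ours, like those of \cite{LLMW}, are nonlinear in both variables.
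\end{remark}

\subsection{Relations with monotone solutions}
\begin{theorem}\label{equiv}
Let $\sigma,\sigma_0\ge0$, and let Assumptions \ref{Areg} and \ref{Afix} hold.

(i) Suppose that a Lipschitz solution $\widetilde U$ exists on $[t_0,T]$. Then $\widetilde U$ is the unique displacement monotone solution in $\cU$, and $\widetilde V:=V^{\widetilde U}$ is the unique Lasry--Lions monotone solution in $\cV$.

(ii) For $U\in\cU_{Lip}$, the notions of vectorial weak solution, Lipschitz solution and displacement monotone solution are equivalent. For $V\in\cV_{Lip}$, the notions of weak solution and Lasry--Lions monotone solution are equivalent.
\end{theorem}
\begin{proof}
A tilde marks the objects built from $\widetilde U$ and $\widetilde V$.

\textbf{Step 1: $\widetilde U$ and $\widetilde V$ are monotone solutions.} Let $(\xi,\eta)$ be $\cF_0^1$-measurable with law $\gamma$, and let $\gamma_s:=\cL^0(X^\xi_s,\eta)$. Multiply the backward equation in \eqref{FBSDE} by $\eta$ and condition on $B^0$. This shows that the hypothesis of Lemma \ref{mart} holds for $\widetilde W$.

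For $\widetilde Q_\theta$ use the flow $\mu_s\otimes\nu_s$, where $\nu_s$ is the conditional law of the driftless process started from $\nu$. By \eqref{star}, applied with $a=\widetilde b$ and with $a=0$,
\begin{equation}\label{Qmart}
\widetilde Q_\theta(s,\mu_s\otimes\nu_s)+\int_t^s\widetilde h_\theta(r,\mu_r\otimes\nu_r)\dd r\quad\text{is an $\mathbb F^0$-martingale.}
\end{equation}
So Lemma \ref{mart} applies again.

\textbf{Step 2: conventions for the uniqueness proofs.} Let $U\in\cU$ and $D:=U-\widetilde U$. At a point $(t^*,\gamma^*)$ supplied by Proposition \ref{comp}, we drop the arguments $(t^*,\mu^*)$ and write $\|\cdot\|$ for the norm of $L^2(\gamma^*)$. In particular, $\|D\|$ is the norm of $D(t^*,\cdot,\mu^*)$ in $L^2(\mu^*)$. By Assumption \ref{Afix},
\begin{equation}\label{diff}
\W_2(\rho^U,\widetilde\rho)+\|b^U-\widetilde b\|+\|f^U-\widetilde f\|\le C\|D\| .
\end{equation}
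The constants $C$ and $C_1$ depend only on the data, $\Phi$ and $\widetilde U$. The constant $C_2$ may also depend on the growth constant of $U$. None of them depends on $K$, $\eps$ or the point.

We use vector fields $(e(x),0)$ with $e\in C_b^\infty(\R^d;\R^d)$, and we eventually let $e\to b^U$ in $L^2(\mu^*)$. To bound $\uG_e\psi$ from below, take a sequence $(s_j,\gamma_j,\tau_j)\to(t^*,\gamma^*,0)$ that realizes the lower limit. Represent the first marginals by $\cF_0^1$-measurable variables $\xi_j$ converging in $L^2$ to some $\xi$.

Start two processes from $\xi_j$ at time $s_j$, with the same noises. The first has drift $e$, and the second solves the McKean--Vlasov equation \eqref{SDE} for $\widetilde U$. Denote their values at time $s_j+\tau_j$ by $X^e$ and $\widetilde X$, and their conditional laws by $\mu^e$ and $\widetilde\mu$. Since $\widetilde b$ is continuous, and Lipschitz in $(x,\mu)$,
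\begin{equation}\label{short}
\tau_j^{-1}(X^e-\widetilde X)\to e(\xi)-\widetilde b(\xi)\ \text{ in }L^2,\qquad\E[\W_2^2(\mu^e,\widetilde\mu)]\le\|X^e-\widetilde X\|_2^2 .
\end{equation}

Finally, suppose that $D(t,\cdot,\mu)=0$ holds $\mu$-almost everywhere for every $\mu$. Then $D(t,\cdot,\cdot)\equiv0$, because $D$ is continuous and measures with full support are dense.

\textbf{Step 3: displacement monotone solutions.} Let $U\in\cU$ be one. We claim that $W\ge\psi$, where
\[
\psi(t,\gamma):=\widetilde W(t,\gamma)-\omega(t)\int|\eta|^2\dd\gamma,\qquad\omega(t):=e^{3C_1(T-t)},
\]
and $C_1$ is the constant in \eqref{D1} below. The function $\psi$ is admissible, and the inequality holds at $T$. If it fails somewhere, apply Proposition \ref{comp} with $K:=C_1C_2$, where $C_2$ is the constant in \eqref{D2}.

Represent $\gamma_j$ by pairs $(\xi_j,\eta_j)$ converging in $L^2$. By Step 1,
\[
\E[\widetilde U(s_j+\tau_j,\widetilde X,\widetilde\mu)\cdot\eta_j]=\widetilde W(s_j,\gamma_j)-\tau_j\int\widetilde f\cdot\eta\dd\gamma^*+o(\tau_j).
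\]
We replace $(\widetilde X,\widetilde\mu)$ by $(X^e,\mu^e)$, using \eqref{short} and the Lipschitz continuity of $\widetilde U$. The flow leaves $\eta$ unchanged, so
\[
\uG_e\psi\ge-\int\widetilde f\cdot\eta\dd\gamma^*-C\|\eta\|\,\|e-\widetilde b\|-\omega'\|\eta\|^2 .
\]
Proposition \ref{comp}(ii) and \eqref{diff} now give
\begin{equation}\label{D1}
-\omega'\|\eta\|^2+K\eps\Lambda(\gamma^*)<C_1\|\eta\|\,\|D\|,
\end{equation}
where $C_1$ does not depend on $\omega$.

Next, perturb $\eta$ by bounded functions of $z$ in Proposition \ref{comp}(i). The first-order condition is
\[
D(x)+2\omega\eta+\mathsf r=0\quad\gamma^*\text{-a.e.},\qquad\mathsf r:=4\eps\jz^2\eta .
\]
The vectors $\eta$ and $\mathsf r$ point in the same direction, so $|\mathsf r|\le|D(x)|$. The linear growth of $D$ gives
\begin{equation}\label{D2}
\|\mathsf r\|^2\le4\eps\int\jz^3|D(x)|\dd\gamma^*\le C_2\eps\Lambda(\gamma^*).
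\end{equation}
Since $\omega\ge1$, the right side of \eqref{D1} is at most $3C_1\omega\|\eta\|^2+C_1C_2\eps\Lambda(\gamma^*)$. This equals the left side, which is a contradiction.

Thus $\int(D\cdot\eta+\omega|\eta|^2)\dd\gamma\ge0$ for all $(t,\gamma)$. Choosing $\eta=-D(t,x,\mu)/(2\omega(t))$ gives $D=0$.

\textbf{Step 4: Lasry--Lions monotone solutions, the gradient.} Let $V\in\cV$ be one, and let $U=\partial_xV$. Suppose that $D=0$ at some time $t_1>t_0$, as is the case for $t_1=T$. We show that $D=0$ on $[\max(t_0,t_1-\tau_0),t_1]$, for some $\tau_0>0$ independent of $t_1$. On this interval set
\[
\psi(t,\gamma):=\widetilde Q_1(t,\gamma)-\omega(t)\W_2^2(\mu,\nu),\qquad\omega(t):=(t_1-t)/\tau_0\in[0,1].
\]
Since $\partial_x\widetilde V$ is Lipschitz in the measure,
\begin{equation}\label{mixed}
\big|\widetilde V(t,x,\mu)-\widetilde V(t,y,\mu)-\widetilde V(t,x,\mu')+\widetilde V(t,y,\mu')\big|\le C|x-y|\,\W_2(\mu,\mu').
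\end{equation}
Hence $\psi$ is admissible, although $\widetilde V$ itself need not be Lipschitz in $\mu$. At time $t_1$ we have $Q_1=\psi$. Suppose that $Q_1\ge\psi$ fails, and apply Proposition \ref{comp} with a constant $K$ chosen below. Put $\mathsf d:=\W_2(\mu^*,\nu^*)$.

In Step 2, choose $(\xi_j,\zeta_j)$ to be an optimal coupling of the two marginals of $\gamma_j$. After passing to a subsequence and choosing a suitable representation, these pairs converge in $L^2$ to an optimal coupling $(\xi,\zeta)$ of $(\mu^*,\nu^*)$. Let $X^0$ be the value at time $s_j+\tau_j$ of the driftless process started from $\zeta_j$. As $\psi$ depends only on the marginals, we may drive $X^0$ by the same noises as $X^e$. Then
\[
\E[\W_2^2(\mu^e,\cL^0(X^0))]\le\|X^e-X^0\|_2^2=\|\xi_j-\zeta_j\|_2^2+2\tau_j\E[(\xi-\zeta)\cdot e(\xi)]+o(\tau_j).
\]
By \eqref{star},
\begin{multline*}
\E\big[\widetilde V(s_j+\tau_j,X^e,\widetilde\mu)-\widetilde V(s_j+\tau_j,X^0,\widetilde\mu)\big]\\
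=\widetilde Q_1(s_j,\gamma_j)+\tau_j\E\big[\widetilde U(\xi)\cdot e(\xi)-\widetilde H(\xi)+\widetilde H(\zeta)\big]+o(\tau_j).
\end{multline*}
By \eqref{mixed} and \eqref{short}, replacing $\widetilde\mu$ by $\mu^e$ on the left costs at most $C\tau_j\mathsf d\,\|e-\widetilde b\|+o(\tau_j)$. Therefore
\[
\uG_e\psi\ge\frac{\mathsf d^2}{\tau_0}-C\mathsf d\,\|e-\widetilde b\|+\inf_{(\xi,\zeta)}\E\big[\big(\widetilde U(\xi)-2\omega(\xi-\zeta)\big)\cdot e(\xi)-\widetilde H(\xi)+\widetilde H(\zeta)\big],
\]
where the infimum is over optimal couplings of $(\mu^*,\nu^*)$. The right side is continuous in $e\in L^2(\mu^*)$. By Proposition \ref{comp}(ii) and \eqref{diff}, some optimal coupling satisfies
\begin{equation}\label{L1}
\begin{aligned}
0>{}&K\eps\Lambda(\gamma^*)+\frac{\mathsf d^2}{\tau_0}-C\mathsf d\,\|D\|-2\omega\,\E[(\xi-\zeta)\cdot b^U(\xi)]\\
&+\E\big[(H^U-\widetilde H-D\cdot b^U)(\xi)\big]-\E\big[(H^U-\widetilde H)(\zeta)\big].
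\end{aligned}
\end{equation}

Let $\hat H(x)$ and $\hat b(x)$ be the values of $H$ and $\partial_pH$ at $(x,\widetilde U(x),\rho^U)$. By \eqref{diff}, the function $\hat H-\widetilde H$ is $C\|D\|$-Lipschitz. We may thus replace $\widetilde H$ by $\hat H$ in \eqref{L1}, at the cost of increasing $C$. By \eqref{concave},
\begin{equation}\label{L2}
H^U-\hat H-D\cdot b^U\ge\frac{|D|^2}{2C_0},\qquad H^U-\hat H\le D\cdot\hat b .
\end{equation}

To control $D(\zeta)$, use Proposition \ref{comp}(i) with $\nu$ equal to the law of $\zeta+sv$, where $v$ is a bounded random vector. Bound $\W_2^2(\mu^*,\nu)$ by $\|\xi-\zeta-sv\|_2^2$; this bound is an equality at $s=0$. Differentiating at $s=0$ gives
\[
D(\zeta)=2\omega(\zeta-\xi)+\mathsf r,\qquad\mathsf r:=4\eps\big(1+M_2(\mu^*)^2+|\zeta|^2\big)\zeta .
\]
Consequently,
\[
-D(\zeta)\cdot\hat b(\zeta)-2\omega(\xi-\zeta)\cdot b^U(\xi)=2\omega(\xi-\zeta)\cdot\big(\hat b(\zeta)-b^U(\xi)\big)-\mathsf r\cdot\hat b(\zeta).
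\]
Here $|\hat b(\zeta)-b^U(\xi)|\le C(|\xi-\zeta|+|D(\xi)|)$. The linear growth of $\hat b$ gives $\E|\mathsf r\cdot\hat b(\zeta)|\le C_2\eps\Lambda(\gamma^*)$. Inserting these bounds and \eqref{L2} into \eqref{L1}, and using $\omega\le1$, we arrive at
\[
0>(K-C_2)\eps\Lambda(\gamma^*)+\Big(\frac1{\tau_0}-C_1\Big)\mathsf d^2-C_1\mathsf d\,\|D\|+\frac{\|D\|^2}{2C_0},
\]
with $C_1,C_2$ independent of $\tau_0$. For $K=C_2$ and $1/\tau_0=C_1+C_0C_1^2$, the right side is nonnegative. This is a contradiction.

Hence $\int(V-\widetilde V)(t,\cdot,\mu)\dd(\mu-\nu)\ge-\W_2^2(\mu,\nu)$ on the interval. Take $\nu=(id+sD(t,\cdot,\mu))\#\mu$, divide by $s$ and let $s\downarrow0$. This gives $D=0$ on the interval. After finitely many such steps, $\partial_xV=\widetilde U$ on $[t_0,T]$.

\textbf{Step 5: Lasry--Lions monotone solutions, the additive term.} We now have $V=\widetilde V+c(t,\mu)$, $b^U=\widetilde b$ and $h_\theta=\widetilde h_\theta$. Fix $\theta$. The functions $g:=Q_\theta(T,\cdot)$ and $h_\theta$ are continuous, and both become nonnegative after we add a multiple of $1+M_2(\gamma)^2$. Take Lipschitz inf-convolutions of the two sums, and subtract the multiple again. This produces continuous functions $g^k\uparrow g$ and $h^k\uparrow h_\theta$ that satisfy \eqref{adm}. Along the flow of Step 1 define
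\[
\psi^k(t,\gamma):=\E\Big[g^k(\mu_T\otimes\nu_T)+\int_t^Th^k(s,\mu_s\otimes\nu_s)\dd s\Big].
\]
The flow is Lipschitz in its initial value, so $\psi^k$ is admissible. The Markov property and \eqref{short} give, at any point,
\[
\uG_e\psi^k\ge-h^k-C_k\big(1+M_2(\gamma^*)\big)\|e-\widetilde b\| .
\]
If $Q_\theta\ge\psi^k$ failed, Proposition \ref{comp} with $K=0$ would give $h_\theta<h^k$ at some point, which is false. So $Q_\theta\ge\psi^k$. By monotone convergence and \eqref{Qmart}, $Q_\theta\ge\widetilde Q_\theta$. This means that $(1-\theta)c\ge0$. The choices $\theta=0$ and $\theta=2$ give $c=0$, and (i) is proved.

\textbf{Step 6: proof of (ii).} By Proposition \ref{weakLip} and Step 1, only the implications starting from a monotone solution remain. Let $U\in\cU_{Lip}$ be a displacement monotone solution on $[t_0,T]$, or the gradient of a Lasry--Lions monotone solution $V\in\cV_{Lip}$.

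Let $t_*$ be the infimum of those $t\ge t_0$ for which a Lipschitz solution exists on $[t,T]$. By Proposition \ref{local}, $t_*<T$. By (i), each such solution is the restriction of $U$, so their Lipschitz constants are bounded. Proposition \ref{local} then shows that $t_*=t_0$ and that a Lipschitz solution exists on $[t_0,T]$. By (i) once more, this solution is $U$, and in the second case $V=V^U$.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{main}, the weak solution $V$ is the unique Lasry--Lions monotone solution in $\cV$, and $\partial_xV$ is the unique displacement monotone solution in $\cU$. Both statements hold in each of the cases (LL) and (D).
\end{corollary}
\begin{proof}
Combine Proposition \ref{fixed} with Theorems \ref{global} and \ref{equiv}(i).
\end{proof}

\section*{Appendix A. Proof of Lemma \ref{VP}}
We add perturbations one at a time, as in the Borwein--Preiss principle \cite{BP}. Here they are linear in the measure and act only on its tails.

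\begin{proof}
Fix a smooth function $\chi_1$ with $0\le\chi_1\le|z|^2$, equal to $0$ for $|z|\le1$ and to $|z|^2$ for $|z|\ge2$. Let $\chi_R(z):=R^2\chi_1(z/R)$ and $c:=\sup|\nabla^2\chi_1|$. Then $|\nabla^2\chi_R|\le c$, and $\int\chi_R\dd\gamma\to0$ as $R\to\infty$ for each $\gamma\in\cP(\R^m)$.

Put $\eps_j:=2^{-j}\eps/c$ and $F_0:=F$. Given $F_{j-1}$, with infimum $m_{j-1}$, choose first $p_j=(t_j,\gamma_j)$ and then $R_j\ge j$ so that
\[
F_j:=F_{j-1}+\eps_j\int\chi_{R_j}\dd\gamma\qquad\text{satisfies}\qquad F_j(p_j)\le m_{j-1}+4^{-j}\eps .
\]
Then $m_{j-1}\le m_j\le m_{j-1}+4^{-j}\eps$. So $m_j$ increases to a limit $m_\infty\le\inf F+\eps$. For $i\le j$,
\[
\eps_i\int\chi_{R_i}\dd\gamma_j\le F_j(p_j)-m_{i-1}\le2\cdot4^{-i}\eps,\qquad\text{hence}\qquad\int_{|z|\ge2R_i}|z|^2\dd\gamma_j\le2^{1-i}c .
\]
The second moments of $(\gamma_j)$ are thus uniformly integrable, and a subsequence of $(p_j)$ converges to some $\bar p\in I\times\cK$. For each $i$, continuity gives $F_i(\bar p)\le\lim_jF_j(p_j)=m_\infty$.

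The sum $\chi:=\sum_j\eps_j\chi_{R_j}$ is locally finite, vanishes near $0$ and satisfies $|\nabla^2\chi|\le\eps$. The function $F+\int\chi\dd\gamma=\sup_iF_i$ is at least $m_\infty$ everywhere and at most $m_\infty$ at $\bar p$. So it attains its minimum at $\bar p$.
\end{proof}

\end{document}
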